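# Below the Path Dimension: The Cost of Depth in Learning from Discrete Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network with input dimension $d$, width $n$ and depth $L$ can be learned from about $dn^L$ examples if its activation signs are shown during training. The known lower bound only excludes learners that are polynomial in all three parameters at once.

We improve both sides. For networks with bounded weights and every input distribution on the unit ball, we lower the exponent of $n$ from $L$ to $2L/3+O(1)$ under squared loss. If very small positive activations are rare, it drops to $L/2+O(1)$, and we prove that $L/2$ is optimal under the noisy XOR assumption. Without a norm bound, we show that low-degree methods need $(dn^L)^{1-o(1)}$ examples. For hardmax attention with bounded states and a score margin, we reduce the dependence on depth from $4^L$ to an optimal $2^L$. We also extend hardness to softmax attention.

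## 1 Introduction

A teacher network can help a student by disclosing which neurons fire or which tokens are attended to. The paper *Beyond Labels* (Anonymous, 2026), cited below as [BL], shows that such traces make networks of any fixed depth PAC learnable in polynomial time. Its exact master theorem fits each gate in a feature space with one coordinate per path. This takes about $dn^L$ examples for ReLU networks and $4^L$ times a polynomial for residual attention.

[BL] also proves that no learner is polynomial jointly in depth and width. That result leaves room for a cost such as $2^L\mathrm{poly}(d,n)$, and it does not cover softmax attention. We therefore ask:

*Must an efficient learner pay one example for every path?*

The answer depends on the size of the teacher's weights.

**Our contributions.**

- **Bounded weights.** Exponent $2L/3+O(1)$ suffices for ReLU networks, with no margin assumption (Theorem 1).
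- **Margins.** Exponent $L/2+O(1)$ suffices under an activation margin. For hardmax attention, $2^L$ replaces $4^L$ (Theorems 2 and 3).
- **Matching hardness.** Under the noisy XOR assumption, neither $L/2$ nor the base $2$ can be lowered (Theorem 4).
- **Traces at prediction time.** Under a local pseudorandom generator assumption, $n^{\Omega(L)}$ and $2^{\Omega(L)}$ examples are necessary even if test inputs come with traces. This includes softmax attention (Theorem 5).
- **Unrestricted weights.** The bounds $dn^L$ and $4^L$ have the optimal exponents for low-degree methods (Theorem 6).

Our upper bounds save examples, and their running time remains polynomial in the path dimension. Theorems 1 and 2 control squared loss, whereas the master theorem of [BL] controls exact disagreement.

**Related work.** The model, the path features and the first-mistake argument are taken from [BL]. Our local learner adapts matrix multiplicative weights as used in matrix prediction (Hazan et al., 2012; Herbster et al., 2020). Square-root thresholds and their connection to XOR are familiar from tensor completion (Barak & Moitra, 2016). The additional difficulty here is that the gates must themselves be predicted, and each wrong gate corrupts later features. Appendix A gives further attributions.

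## 2 Setup: Networks and Their Traces

**ReLU networks.** The teacher computes
$$h^{(0)}=x,\qquad z^{(\ell)}=W_\ell h^{(\ell-1)},\qquad h^{(\ell)}=\sigma(z^{(\ell)}),\qquad f^\star(x)=\langle c,h^{(L)}\rangle ,$$
where $\sigma(z)=\max\{z,0\}$. A training example contains $x$, the label, and all signs $s^{(\ell)}=\mathbb 1[z^{(\ell)}>0]$.

The network is *$B$-normalized* if $\|x\|\le1$ almost surely, every $\|W_\ell\|_{\rm op}\le1$, and $\|c\|\le B$. Positive rescaling preserves signs. Hence every network on the unit ball can be normalized with $B=\|c\|\prod_\ell\|W_\ell\|_{\rm op}$.

For any binary pattern $t$, run the teacher's weights with the gates $t$:
$$g^{(0)}=x,\qquad g^{(\ell)}=t^{(\ell)}\odot W_\ell g^{(\ell-1)}.\tag{1}$$
The choice $t=s$ gives $g=h$.

**Proposition 1 (Splitting the paths).** *Fix a normalized network, $\ell\le L+1$ and $\|w\|\le1$. There are vectors $u,v$ of dimension at most $dn^{\ell/2}$, computable from $x$ and $t^{(<\ell)}$ alone, and fixed matrices $U,V$ such that*
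$$\langle w,g^{(\ell-1)}\rangle=\langle Uu,Vv\rangle,\qquad \|Uu\|,\|Vv\|\le1 .$$

*Proof.* Let $q=\lfloor(\ell-1)/2\rfloor$. Put $u=t^{(q)}\otimes\cdots\otimes t^{(1)}\otimes x$ and $v=t^{(\ell-1)}\otimes\cdots\otimes t^{(q+1)}$, where an empty product is $1$. The vector $g^{(q)}$ is linear in $u$. The row vector $w^\top\mathrm{diag}(t^{(\ell-1)})W_{\ell-1}\cdots\mathrm{diag}(t^{(q+1)})W_{q+1}$ is linear in $v$. Both have norm at most one. □

**Residual attention.** There are $T$ tokens in $\mathbb R^d$. At layer $\ell$, token $t$ gives token $i$ the score $h_t^\top W_\ell h_i$. Softmax, or hardmax with a unique maximizer, turns the scores into weights $p_{t,i}$. The update is $h_t\leftarrow h_t+A_\ell\sum_ip_{t,i}h_i$. The label is linear in the last token, and the trace lists all attention weights.

**Conventions.** Examples are i.i.d. from an arbitrary distribution. Learners may be improper and see only the input at test time, except in Theorem 5. Like [BL], we use exact arithmetic, here including matrix exponentials and square roots. The notation $\widetilde O$ hides factors polynomial in $L$ and in the logarithms of the other parameters. We take $\varepsilon,\delta,\gamma,\eta\in(0,1)$.

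## 3 What Bounded Weights Allow

### 3.1 A local learner

All three algorithms use the following routine. It costs about the dimension of one factor in Proposition 1, instead of the product of the two dimensions.

**Lemma 1 (Bilinear prediction).** *Let $(u,v,o)$ be random, with $u,v$ of dimension at most $P$. Let $r(a,o)\in[-1,1]$ be a known, efficiently computable feedback function. From $O(P\eta^{-2}\log^2(2P/\eta))$ examples one can construct a polynomial-time predictor $a=a(u,v)$ such that*
$$\mathbb E\big[r(a,o)\,(a-\langle Uu,Vv\rangle)\big]\le\eta$$
*for all $U,V$ with $\|Uu\|,\|Vv\|\le1$ almost surely. The expectation is over training and a fresh example.*

The proof is in Appendix B.1.

### 3.2 Sign traces without a margin

**Theorem 1 (Bounded weights).** *For every $B$-normalized network and input distribution, a learner given*
$$\widetilde O\big(d\,n^2\,(2n)^{2L/3}/\varepsilon^2\big)$$
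*examples returns, with probability $1-\delta$, a predictor with $\mathbb E(\widehat f-f^\star)^2\le B^2\varepsilon$. Training and prediction take time polynomial in this bound.*

For fixed $L$, a constant absolute error therefore costs $d\,n^{2L/3+O(1)}$ examples whenever $B\le n^{O(1)}$.

*Proof sketch.* We learn the first two thirds of the layers by linear programming. Later gates are trained on the student's own earlier predictions. Lemma 1 controls their mistakes weighted by the size of the preactivation, although that size is never observed. Such errors grow by at most $2\sqrt n$ per layer. Layer $\ell$ then costs about $n^{\ell/2}n^{L-\ell}$ examples, which meets the linear-programming cost $n^\ell$ at $\ell=2L/3$. See Appendix B.2.

### 3.3 Sign traces with an activation margin

Let $\nu(\gamma)$ be the expected number of neurons whose activation lies in $(0,\gamma)$. This quantity concerns the activations themselves and requires no margin in path space.

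**Theorem 2 (Activation margin).** *For every $B$-normalized network and input distribution, a learner given $\gamma$ and*
$$\widetilde O\big(d\,n^{L/2+2}/(\gamma\varepsilon)^2\big)$$
*examples returns, with probability $1-\delta$, a predictor with $\mathbb E(\widehat f-f^\star)^2\le B^2(\varepsilon+16\nu(\gamma))$. Its running time is polynomial in this bound.*

### 3.4 Residual attention

**Theorem 3 (Hardmax routes).** *Suppose that all token states have norm at most $B$, every $\|W_\ell\|_{\rm op}\le B$, and each winning score exceeds the others by at least $\gamma$, almost surely. Then $\widetilde O(d\,2^L)\cdot\mathrm{poly}(T,B,1/\gamma,1/\varepsilon)$ examples suffice for $\Pr[\widehat f\ne f^\star]\le\varepsilon$ with probability $1-\delta$. The running time is polynomial in this bound.*

Theorems 2 and 3 are proved in Appendices B.3 and B.4.

## 4 Computational Limitations

All hard teachers below have labels in $\{\pm1\}$. A learner *succeeds* if, with probability at least $2/3$, its squared loss or its disagreement probability is at most $1/4$. Time bounds include evaluating the hypothesis.

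### 4.1 Lower bounds for all efficient learners

Let $\xi\in\{\pm1\}^N$ be a uniform secret. Each sample uses an independent uniform tuple $S$ of $k$ distinct indices. We call a sequence of pairs $(S,b)$ *pseudorandom* if no polynomial-time algorithm distinguishes it, with advantage $1/2$ for all large $N$, from pairs with uniform independent bits $b$.

**Assumption 1 (Noisy XOR).** For every $k\ge3$ and $\kappa>0$, there is a constant noise rate below $1/2$ for which $N^{k/2-\kappa}$ pairs $(S,e\prod_{i\in S}\xi_i)$ are pseudorandom. Here the $e$'s are independent noise signs.

**Assumption 2 (XOR-MAJ).** For every integer $s\ge2$, the $N^s$ pairs $(S,\Pi(\xi_S))$ are pseudorandom, where $\Pi=\mathrm{XOR}_{5s}\oplus\mathrm{MAJ}_{37s}$.

See Bangachev (2026) for the status of the first assumption. The second is a case of the conjecture of Applebaum & Lovett (2016), as stated by Daniely & Vardi (2021). Both concern random tuples, and both differ from the number-theoretic assumptions used in [BL].

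**Theorem 4 (Theorems 2 and 3 have optimal exponents).** *Under Assumption 1, the following hold for all constants $\kappa\in(0,1)$ and $C>0$.*

1. *Fix $L\ge3$. No $\mathrm{poly}(n)$-time learner with $n^{L/2-\kappa}$ examples succeeds on all $n^2$-normalized networks with $d=n$ and $\nu(n^{-3})=0$.*
2. *No $\mathrm{poly}(2^L,d,T)$-time learner with $(2-\kappa)^L(dT)^C$ examples succeeds on the class of Theorem 3 with $B=d$ and $\gamma=1/2$.*

In particular, no learner from sign traces runs in time $G(L)(dn)^{o(L)}$, for any function $G$.

The last gate in that construction discloses the label. The next theorem covers the stronger access model of [BL, Theorem 4], with a smaller exponent.

**Theorem 5 (Traces at prediction time).** *Under Assumption 2, the following hold even if test inputs come with their traces.*

1. *Fix $L\ge84$. No $\mathrm{poly}(n)$-time learner with $n^{\lfloor L/42\rfloor-1}$ examples succeeds on all ReLU networks with $d=n$.*
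2. *For every constant $C$, no $\mathrm{poly}(2^L,d,T)$-time learner with $2^{L/43}(dT)^C$ examples succeeds on all hardmax networks, or on all softmax networks.*

### 4.2 Unrestricted weights

A successful learner can distinguish real examples from examples with random labels. We show that low-degree statistics cannot do so until the sample size nearly reaches the path dimension.

A statistic has *degree* $\Delta$ if it is a sum of square-integrable functions, each depending on at most $\Delta$ examples. Let $\mathbb P$ be the law of $m$ traced examples from a randomly chosen teacher and input distribution. We call it *$\Delta$-hidden* if there are a law $\mathbb Q$ and a part $I$ of the inputs with these properties:

- Under $\mathbb Q$, labels are fair coins independent of the inputs.
- The part $I$ has the same law under $\mathbb P$ and $\mathbb Q$.
- With probability $1-o(1)$ over $I$, every degree-$\Delta$ statistic $G$, which may depend arbitrarily on $I$, satisfies
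$$\big|\mathbb E_{\mathbb P}[G\mid I]-\mathbb E_{\mathbb Q}[G\mid I]\big|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}[G\mid I]}.$$

**Theorem 6 (The path dimension is necessary for low degree).** *Fix $\kappa\in(0,1)$.*

1. *For fixed $L$ and $d\ge n\to\infty$, there is a random ReLU instance for which $(dn^L)^{1-\kappa}$ examples are $n^{\kappa/5}$-hidden. Its trace is a known function of the input.*
2. *For infinitely many $L$, and for both hardmax and softmax, there is a random instance with $d,T\le2^{\kappa L}$ for which $4^{(1-\kappa)L}$ examples are $2^{\Omega(L)}$-hidden.*

This theorem is unconditional, but it concerns a restricted class of methods. Low-degree hardness does not imply computational hardness in general (Jia & Vijayaraghavan, 2026; Mao, 2026).

**Why large weights double the exponent.** The teacher computes two independent products of secret phases. Their real parts almost cancel, and a large readout magnifies the remainder into the label. Either product alone is nearly independent of the label. A detectable relation must involve both, and thus twice as many secrets as a single path contains. Appendices C and D give the constructions and proofs.

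## 5 Conclusion and Future Work

Bounded weights allow learning from polynomially fewer examples than there are paths. With an activation margin, the leading exponent is exactly $L/2$ under the noisy XOR assumption. Two questions remain open. Without a margin, we only place the exponent for bounded weights between $L/2$ and $2L/3$. For unrestricted weights, we prove optimality of $dn^L$ only against low-degree statistics.

## References

- Anonymous. Beyond labels: PAC learning with intermediate supervision. Submission to ICLR 2027, 2026.
- B. Applebaum and S. Lovett. Algebraic attacks against random local functions and their countermeasures. STOC, 2016.
- K. Bangachev. A short note on algorithms for the noisy $k$-XOR problem. arXiv:2610.27147, 2026.
- B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
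- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.
- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
- E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- M. Herbster, S. Pasteris and L. Tse. Online matrix completion with side information. NeurIPS, 2020.
- J.-T. Hsieh and P. Kothari. Algorithmic thresholds for refuting random polynomial systems. SODA, 2022.
- H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594, 2026.
- A. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. COLT, 2009.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian J. Math., 1960.
- P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.
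- D. Kunisky. Low coordinate degree algorithms II. arXiv:2412.21155, 2024.
- C. Lakshminarayanan and A. V. Singh. Neural path features and neural path kernel. NeurIPS, 2020.
- A. Ledent, R. Alves, Y. Lei and M. Kloft. Fine-grained generalization analysis of inductive matrix completion. NeurIPS, 2021.
- S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.
- K. Tsuda, G. Rätsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR, 2005.

# Appendix

## A Related Work

**Algorithms.** Path features also appear in Lakshminarayanan & Singh (2020). Lemma 1 combines known tools: matrix exponentiated gradient (Tsuda et al., 2005), data-dependent trace norms (Ledent et al., 2021), and rescaling in the spirit of optimal design (Kiefer & Wolfowitz, 1960). The use of monotone links follows the perceptron and Isotron analyses (Kalai & Sastry, 2009). The approximate master theorem of [BL] also trains on reconstructed features, but it assumes a stability guarantee that it does not supply for sign gates. Theorem 1 measures error in the states (1) and needs no such guarantee.

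**Lower bounds.** Removing noise by a majority of XORs is due to Daniely (2016). Deriving learning lower bounds from local generators follows Daniely & Vardi (2021). Hsieh & Kothari (2022) showed, for dense random polynomial systems, that a planted solution of large norm moves the low-degree threshold up to linearization. Theorem 6 obtains this effect with the much more restricted measurements that a network can generate. Our notion of degree is coordinate degree (see Kunisky, 2024). The passage from expansion to local independence is standard for random constraint systems (Kothari et al., 2017).

## B Upper Bounds: Proofs

It suffices to bound expected loss. Suppose the loss lies in $[0,4]$ and its expectation over training is at most $\varepsilon_0$. Run $\lceil\log_2(2/\delta)\rceil$ independent copies and select the best on $\widetilde O(\varepsilon^{-2})$ fresh examples. By the Markov and Hoeffding inequalities, the selected loss is at most $2\varepsilon_0+\varepsilon$ with probability $1-\delta$. Constant factors are absorbed by rescaling $\varepsilon$.

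### B.1 Proof of Lemma 1

Pad $u,v$ to dimension $P$. Take $2M-1$ training examples, and let the *pool* consist of these together with the query. Set $K=\lfloor P\log_2(1+2M)\rfloor+1$.

**Rescaling.** Let $\Sigma_0$ be the pool average of $uu^\top$, with inverses and determinants taken on its range. Start from $\Sigma=\Sigma_0$. While some pool vector has $u^\top\Sigma^{-1}u>K$, add $uu^\top/K$ to $\Sigma$, using the lexicographically first such vector.

Each step at least doubles the determinant. Since $uu^\top\preceq2M\Sigma_0$, after $K$ steps we would have $\Sigma\preceq(1+2M)\Sigma_0$. This would give $2^K\le(1+2M)^P$, which is false. The procedure therefore stops earlier, at a matrix $\Sigma_u$ with $\mathrm{tr}(U\Sigma_uU^\top)\le2$.

The vectors $\tilde u=\Sigma_u^{-1/2}u$ satisfy $\|\tilde u\|^2\le K$, and the pool average of $\tilde u\tilde u^\top$ is at most $I$. Construct $\Sigma_v$ and $\tilde v$ in the same way. Neither construction uses the order of the pool or any observation $o$.

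For each pool example, put
$$X=\begin{pmatrix}0&\tilde u\tilde v^\top\\ \tilde v\tilde u^\top&0\end{pmatrix}.$$
Then $\mathrm{tr}X=0$ and $\|X\|_{\rm op}\le K$, and the pool average of $X^2$ is at most $KI$.

Let $E=[\,U\Sigma_u^{1/2}\ \ V\Sigma_v^{1/2}\,]$. The matrix $E^\top E/2$ has trace at most $2$. Add a multiple of the identity to obtain $Z^\star\succeq0$ of trace exactly $2$. On the whole pool, $\langle Z^\star,X\rangle=\langle Uu,Vv\rangle$.

**Updates.** Let $\theta=\eta/(8K)$ and $S_0=0$. For successive examples, set
$$Z_i=\frac{2e^{-\theta S_{i-1}}}{\mathrm{tr}\,e^{-\theta S_{i-1}}},\qquad r_i=r(\langle Z_i,X_i\rangle,o_i),\qquad S_i=S_{i-1}+r_iX_i.$$
We use the Golden–Thompson inequality $\mathrm{tr}\,e^{Y+Y'}\le\mathrm{tr}(e^Ye^{Y'})$ and the bound $e^{-Y}\preceq I-Y+Y^2$ for symmetric $\|Y\|_{\rm op}\le1$. They give
$$\ln\mathrm{tr}\,e^{-\theta S_i}-\ln\mathrm{tr}\,e^{-\theta S_{i-1}}\le-\tfrac\theta2r_i\langle Z_i,X_i\rangle+\tfrac{\theta^2}2\langle Z_i,X_i^2\rangle.$$
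Also $\ln\mathrm{tr}\,e^{-\theta S_M}\ge-\theta\langle Z^\star,S_M\rangle/2$. Summing yields
$$\sum_{i\le M}r_i\langle Z_i-Z^\star,X_i\rangle\le\frac{2\ln(2P)}\theta+\theta\sum_{i\le M}\langle Z_i,X_i^2\rangle.\tag{2}$$

Apply this to a sequence of $2M$ i.i.d. examples. Given the unordered pool and the first $i-1$ examples, the $i$th is uniform among at least $M$ remaining ones. Hence $\mathbb E\langle Z_i,X_i^2\rangle\le4K$. The expectation of (2), divided by $M$, is at most $\eta$ once $M\ge32K\ln(2P)/\eta^2$. The stated sample size satisfies this condition.

**Prediction.** During training, draw $\tau$ uniformly from $[M]$. Given a query, form the pool, run the updates on the first $\tau-1$ training examples, and return $\langle Z_\tau,X_{\rm query}\rangle$. By exchangeability, this has the same law as step $\tau$ above. □

### B.2 Proof of Theorem 1

Divide the labels by $B$, so that $\|c\|\le1$ and $y=f^\star(x)\in[-1,1]$. Put $k=\lfloor2L/3\rfloor$.

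**Early layers.** A sign in layer $\ell\le k$ is a halfspace in $s^{(\ell-1)}\otimes\cdots\otimes s^{(1)}\otimes x$, which has dimension at most $dn^{k-1}$. Linear programming finds a consistent halfspace. In dimension $p$, such a halfspace has expected error at most $\alpha$ after $\widetilde O(p/\alpha)$ examples (Blumer et al., 1989).

Take $\alpha=\varepsilon/(nL)$. Sequential prediction recovers $s^{(\le k)}$ unless some predictor errs on its true prefix. Thus $\widetilde O(dn^k/\varepsilon)$ examples recover these layers except with probability $\varepsilon$.

**Later layers.** Define $t^{(\ell)}=s^{(\ell)}$ for $\ell\le k$. For $\ell>k$, suppose $t^{(<\ell)}$ has been defined, let $g$ be as in (1), and put $\tilde z=W_\ell g^{(\ell-1)}$ and $z=z^{(\ell)}$.

Draw a fresh batch. For each neuron $j$, apply Lemma 1 to the vectors of Proposition 1, with
$$r=\mathbb 1[a>0]-s_j^{(\ell)},\qquad \eta_\ell=\frac{\varepsilon}{nL}(2\sqrt n)^{-(L-\ell)}.$$
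Set $t_j^{(\ell)}=\mathbb 1[a>0]$. The lemma applies conditionally on the earlier batches. Dropping layer indices, we have $(t_j-s_j)a\ge0$, and therefore
$$\mathbb E[(s_j-t_j)\tilde z_j]\le\eta_\ell.\tag{3}$$

We claim that, pointwise,
$$|t_j\tilde z_j-s_jz_j|\le(s_j-t_j)\tilde z_j+2|\tilde z_j-z_j|.\tag{4}$$
There are three cases.

- If $s_j=t_j$, the left side is at most $|\tilde z_j-z_j|$.
- If $(s_j,t_j)=(1,0)$, it equals $z_j\le\tilde z_j+|\tilde z_j-z_j|$.
- If $(s_j,t_j)=(0,1)$, it equals $-\tilde z_j+2\sigma(\tilde z_j)$. Here $z_j\le0$, so $\sigma(\tilde z_j)\le|\tilde z_j-z_j|$.

Let $e_\ell=\mathbb E\|g^{(\ell)}-h^{(\ell)}\|_2$. Sum (4) over $j$, apply (3), and use $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt n\|\cdot\|_2$. Since $\|W_\ell\|_{\rm op}\le1$, we obtain
$$e_\ell\le n\eta_\ell+2\sqrt n\,e_{\ell-1}.$$
As $e_k=0$, it follows that $e_L\le\varepsilon$.

**Readout.** On a fresh batch, apply Lemma 1 to $\tilde f=\langle c,g^{(L)}\rangle$ with $\eta=\varepsilon$. Use the feedback $(\hat y-y)/2$, where $\hat y$ is $a$ clipped to $[-1,1]$. Then
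$$(\hat y-y)^2\le(\hat y-y)(a-y)\le(\hat y-y)(a-\tilde f)+2|\tilde f-y|.\tag{5}$$
The expectation of the right side is at most $2\varepsilon+2e_L\le4\varepsilon$. At test time, we replace $s^{(\le k)}$ by its prediction. This adds at most $4\varepsilon$ to the expected loss.

**Sample count.** The neurons of a layer share one batch. Since $\ell>2L/3$ for every later layer, its batch has size
$$\widetilde O\big(dn^{\ell/2}\,n^2(4n)^{L-\ell}/\varepsilon^2\big)\le\widetilde O\big(dn^2(2n)^{2L/3}/\varepsilon^2\big).$$
This also covers the early layers and the readout. □

### B.3 Proof of Theorem 2

Again divide the labels by $B$. Train every gate on its true prefix, using Lemma 1 with $r=\mathbb 1[a>\gamma/2]-s_j$ and $\eta=\varepsilon\gamma/(nL)$. Since $r(a-\gamma/2)\ge0$, we get $\mathbb E[r(\gamma/2-z_j)]\le\eta$. Checking the cases $r\in\{0,\pm1\}$ gives
$$r(\gamma/2-z_j)\ge\tfrac\gamma2|r|-\gamma\,\mathbb 1[0<z_j<\gamma].$$
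The gate therefore errs on its true prefix with probability at most $2\eta/\gamma+2\Pr[0<z_j<\gamma]$. By a union bound, sequential prediction recovers the whole trace except with probability $2\varepsilon+2\nu(\gamma)$.

Train the readout on true traces as in (5), now with $\tilde f=y$. The total expected loss is at most $10\varepsilon+8\nu(\gamma)$. The gates need $\widetilde O(dn^{L/2}/\eta^2)$ examples, and the readout needs $\widetilde O(dn^{(L+1)/2}/\varepsilon^2)$. □

### B.4 Proof of Theorem 3

We use the lift of [BL]: $\phi_t^{(0)}=x_t$ and $\phi_t^{(\ell)}=(\phi_t^{(\ell-1)},\sum_ip_{t,i}\phi_i^{(\ell-1)})$. It has dimension $d2^\ell$. By induction, $h_t^{(\ell)}=C_\ell\phi_t^{(\ell)}$, where $C_0=I$ and $C_\ell=[C_{\ell-1}\ \ A_\ell C_{\ell-1}]$.

Fix a layer, a token $t$ and an ordered pair $i\ne j$. Apply Lemma 1 to $u=\phi_t$ and $v=\phi_i-\phi_j$, with $Uu=W_\ell^\top h_t/B^2$ and $Vv=(h_i-h_j)/(2B)$. If the winner is $i$ or $j$, use the feedback $r=\mathbb 1[a>0]-\mathbb 1[i\text{ wins}]$. Otherwise use $r=0$.

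We have $ra\ge0$ and $-r\langle Uu,Vv\rangle\ge|r|\gamma/(2B^3)$. Hence $\Pr[r\ne0]\le2B^3\eta/\gamma$.

Predict an index $i$ that has $a>0$ against every $j$, choosing arbitrarily if there is none. When all feedback values vanish, the true winner is the only such index. With $\eta=\varepsilon\gamma/(2B^3LT^3)$, all routes are recovered except with probability $\varepsilon$.

Fit the readout by linear interpolation on $\phi_T^{(L)}$. Among any $m+1$ vectors in dimension $d2^L$, at most $d2^L$ lie outside the span of the others. The expected readout error from $m$ examples is thus at most $d2^L/(m+1)$. □

## C Product Programs

A *product program* has $R$ tracks. Track $r$ has $k$ secret tables $\omega_{r,1},\dots,\omega_{r,k}$, of sizes $N_1,\dots,N_k$, whose entries are unit complex numbers. An *instance* specifies indices $i_{r,\mu}$ and coefficients $\alpha_r$ with $|\alpha_r|\le1$. Its value is
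$$F=\sum_{r=1}^R\mathrm{Re}\Big(\alpha_r\prod_{\mu=1}^k\omega_{r,\mu}(i_{r,\mu})\Big).$$
Below, $N=2^b$, complex numbers are stored as pairs of reals, and the encoding of an instance does not depend on the tables.

### C.1 Simulation by a ReLU network

**Lemma 2.** *Let $k\ge2$ be fixed and $N_2=\dots=N_k=N$. There is a ReLU network computing $F$ with depth $k-1$, input dimension $1+2RN_1+(k-1)RN$ and width $1+(k+3)RN$. Its signs depend only on the instance, and its nonzero activations are at least $N^{-1/2}$. The input, the weight matrices and the readout have norm bounds, each at least one, whose product is $O(R^{k+1}\sqrt{N_1N})$.*

*Proof.* For $i\in\mathbb F_2^b$, let $H_i$ be the Walsh vector with entries $(-1)^{i\cdot p}/\sqrt N$. Fix a track and omit its index. Put $j_1=0$ and $j_\mu=i_\mu$ for $\mu\ge2$.

The input contains a shared constant $1$, the vector $\alpha e_{i_1}$, and the vectors $H_{j_{\mu-1}\oplus j_\mu}+H_0$ for $2\le\mu\le k$. These last vectors have entries $0$ or $2/\sqrt N$. Every layer copies them and the constant, so each *mask* $H_{j_{\mu-1}\oplus j_\mu}$ is linearly available.

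We show by induction that
$$\psi_\mu=\alpha\,\omega_1(i_1)\cdots\omega_\mu(i_\mu)\,H_{j_\mu}$$
is linear in layer $\mu-1$. For $\mu=1$ it is a linear function of the input, of norm $\sqrt{N_1}$.

For the step, let $p$ be a real or imaginary coordinate of $\psi_{\mu-1}$, and let $q=\pm N^{-1/2}$ be the corresponding mask entry. Include the two neurons $\sigma(2q+p)$ and $\sigma(-2q-p)$. Since $|p|\le|q|$, their signs are determined by $q$, and the active one is at least $N^{-1/2}$. Their sum is
$$2N^{-1/2}+\mathrm{sign}(q)\,p.$$
After subtracting the constant, we have $\psi_{\mu-1}$ with $H_{j_{\mu-1}}$ replaced by $H_{j_\mu}$. The unitary map $H_i\mapsto\omega_\mu(i)H_i$ then gives $\psi_\mu$.

Coordinate $0$ of every Walsh vector equals $N^{-1/2}$. Thus $F$ is a linear function of the last layer, of norm $O(R\sqrt N)$. The input has norm $O(\sqrt R)$, and the first matrix has norm $O(\sqrt{RN_1})$. Every other matrix acts on the tracks separately with norm $O(1)$, apart from the column of the constant, which has norm $O(\sqrt R)$. □

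### C.2 Simulation by attention

**Lemma 3.** *Let all tables have size $N$. For both hardmax and softmax, there are networks with $T=O(RL)$ and $d=O(RN+TL)$ as follows.*

*(a) At depth $L=k(b+1)+\lceil\log_2R\rceil$, the output is $F$ and the trace depends only on the instance.*

*(b) For even $k$, at depth $L=\frac k2(b+1)+\lceil\log_22R\rceil+2$, the output is $\mathrm{sign}\,F$ and the trace depends only on the instance and $\mathrm{sign}\,F$. Hardmax requires $F\ne0$, and softmax requires $|F|$ to be a known positive constant. If $|F|\ge1$, the hardmax network has score margin at least $1/2$, states of norm $O(\sqrt{L+R})$, and $\|W_\ell\|_{\rm op}=O(1)$.*

*Proof.* **Routing.** Each token has a one-hot identifier, a one-hot pointer for each layer, and a work block in $\mathbb C^R\otimes\mathbb C^N$. Pointers are part of the input. By default they point to a null token whose work block is zero.

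The score at layer $\ell$ is $\ln2$ times the inner product of the $\ell$th pointer with the identifier. The map $A_\ell$ reads and writes only work blocks. Under hardmax, a token therefore adds $A_\ell$ applied to its target's work block.

Give every token a twin, with the opposite work block and with pointers to the twins of its targets. Twins remain opposite by induction, so the work blocks always sum to zero. Softmax puts weight $2/(T+1)$ on the target and $1/(T+1)$ on every other token. The uniform part cancels, and using $(T+1)A_\ell$ reproduces the hardmax update exactly.

**Part (a).** Track $r$ begins with a *holder* token whose work block is $\alpha_re_r\otimes e_0$. It also has one fresh token, with zero work block, for each layer. Table $\mu$ takes $b+1$ layers.

In the layer for bit $j\in\{0,\dots,b-1\}$, the map $A_\ell$ shifts the second tensor factor by $2^j$ modulo $N$. If bit $j$ of $i_{r,\mu}$ is one, the fresh token points to the holder and becomes the new holder. Otherwise the holder is unchanged. In the remaining layer, $A_\ell$ maps $e_r\otimes e_i$ to $\omega_{r,\mu}(i)\,e_r\otimes e_0$, and the fresh token always takes over.

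After all tables, a fixed token holds the product for track $r$. Using $A_\ell=I$, add these work blocks along a binary tree. Place the root last and read off $F$.

**Part (b).** Split each track into two halves, giving the second half coefficient $1$, and run the construction above on the $2R$ halves. The root then holds numbers $\zeta_r,\zeta'_r$ with $F=\sum_r\mathrm{Re}(\zeta_r\zeta'_r)$.

Add an output token, placed last, and its twin. Give all tokens a second work block, a result coordinate and a flag. The flag is $1$ on the output token, $-1$ on its twin and $0$ elsewhere. One layer copies the first work blocks of the root pair into the second work blocks of the output pair. All other second blocks stay zero.

In the last layer, the output pair has zero pointers. Add to the score the bilinear form $\sum_r\mathrm{Re}(\zeta_r\zeta'_r)$, taking $\zeta$ from the second block of the query and $\zeta'$ from that of the key. The output token now gives score $F$ to itself, $-F$ to its twin and $0$ to all others. Its twin behaves symmetrically, and the remaining rows still follow their pointers.

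Let $A_L$ copy the flag into the result coordinate. Hardmax gives $\mathrm{sign}\,F$. Softmax gives $2\sinh F/(2\cosh F+T-2)$, a fixed multiple of $\mathrm{sign}\,F$ that the readout can rescale. Each state has $O(L+R)$ nonzero entries of modulus at most one, and each hardmax gap is $\ln2$ or $|F|$. □

## D Hardness Proofs

### D.1 Proof of Theorem 4

Take a noisy XOR challenge on $N$ variables. Let every table be the secret $\xi$, padded with ones to the next power of four. Group the pairs $(S_r,b_r)$ into blocks of odd size $R=\Theta(\log N)$. For each block, draw a fair sign $y$ and form the instance with indices $S_r$ and coefficients $\alpha_r=yb_r$. Label it $y$.

In the planted case, $F=y\sum_re_r$ is an odd integer. Choose the constant in $R$ large enough. Hoeffding's inequality then gives $\mathrm{sign}\,F=y$ on all of the polynomially many blocks, with probability $1-o(1)$. In the random case, the labels are independent of the instances.

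Suppose a network computes $\mathrm{sign}\,F$ and its trace is computable from the instance and the label. We can then supply traced examples to a learner. Run it within its time bound, round its predictions to signs, and test it on $\lceil\log N\rceil$ further blocks. Accept if the test error is at most $3/8$. A successful learner makes us accept with probability at least $2/3-o(1)$ in the planted case and $o(1)$ in the random case. It remains to construct the networks and count the pairs used.

**Part 1.** Take $k=L$ in Lemma 2. Add a layer containing $\sigma(2F+1)$, $\sigma(2F-1)$ and the constant. Since $F$ is odd,
$$\sigma(2F+1)-\sigma(2F-1)-1=\mathrm{sign}\,F.$$
The new signs are determined by the label, and the new nonzero activations are at least one. After padding, $d=n=\Theta(N\log N)$.

The product of the norm bounds is $N(\log N)^{O(L)}\le n^2$ for large $N$. After normalization, we may therefore take $B=n^2$, and every nonzero activation is at least $n^{-3}$. The test uses
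$$R\big(n^{L/2-\kappa}+\lceil\log N\rceil\big)\le N^{(L-\kappa)/2}$$
pairs, contradicting Assumption 1.

**Part 2.** Choose an even $k\ge4$ with $\frac k2(1-\log_2(2-\kappa))>C+1$, and use Lemma 3(b). Then $2^L=N^{k/2+o(1)}$ and $dT=N^{1+o(1)}$. For large $N$ the network belongs to the stated class. The learner runs in $\mathrm{poly}(N)$ time, and the test uses at most $N^{k/2-1}$ pairs. This again contradicts Assumption 1. □

### D.2 Proof of Theorem 5

Let $k=42s$. The Fourier expansion
$$\Pi(\xi_S)=\sum_{A\subseteq[k]}\widehat\Pi(A)\prod_{\mu\in A}\xi_{S_\mu}$$
is a product program with $R=2^k$ tracks and public coefficients. Each table is either $\xi$ or all ones. Lemmas 2 and 3(a) compute it exactly, with traces that depend only on $S$.

Label each instance with its challenge bit. We can supply traces for both training and test inputs, so the test of Appendix D.1 applies.

For Part 1, take $s=\lfloor L/42\rfloor$ and add all-ones tables to reach depth $L$. Then $d=n=O(N)$, and the test uses $O(N^{s-1})$ pairs.

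For Part 2, take $s>43(C+1)$. Now $2^L=O(N^{42s})$ and $dT=N^{1+o(1)}$. The test uses $N^{42s/43+C+o(1)}\le N^s$ pairs.

Both tests run in polynomial time, contradicting Assumption 2. □

### D.3 Proof of Theorem 6

We first prove the corresponding statement for product programs.

**Lemma 4.** *Fix $k$ and $\kappa\in(0,1)$, and let $D=\prod_\mu N_\mu\to\infty$ and $\beta=D^{-40/\kappa}$. There is a random two-track program, with a distribution on labelled instances, such that $F=\beta y$ always and $m\le D^{1-\kappa}$ examples are $\Delta$-hidden for $\Delta=D^{\kappa/(2k)}$.*

*Proof.* **The distribution.** Draw all table entries independently and uniformly from the unit circle. For each example, draw uniform independent indices and a fair sign $y$.

Let $\tau$ be the cosine of a uniform angle, conditioned on $|\tau|\le1-\sqrt\beta$. Choose angles $\varphi_1,\varphi_2$, with independent fair signs, such that
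$$\cos\varphi_1=\tau+\beta y/2,\qquad\cos\varphi_2=-\tau+\beta y/2.$$
Set $\alpha_r=e^{\mathrm i\varphi_r}/\prod_\mu\omega_{r,\mu}(i_{r,\mu})$. Then $F=\beta y$.

Under $\mathbb Q$, the coefficients $\alpha_1,\alpha_2$ are instead uniform on the circle and independent of everything else. Let $I$ consist of all indices.

**One example.** Given $y$, the density of either angle $\varphi$ relative to the uniform law equals, on its support,
$$\frac1Z\sqrt{\frac{1-\cos^2\varphi}{1-\tau^2}}.$$
Here $Z=1-O(\beta^{1/4})$ is the probability of the conditioning event. We have $|\cos^2\varphi-\tau^2|\le\beta$ and $1-\tau^2\ge\sqrt\beta$, so the density is at most $1+O(\beta^{1/4})$. It is therefore at most $2$, and its $L_1$ distance from $1$ is at most some $\varrho=O(\beta^{1/4})$.

Now average over any one table entry read by the example, keeping all other entries fixed. The coefficient on that track becomes uniform and independent of the label and the other coefficient. Consequently:

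$(\ast)$ After this averaging, the example has density at most $2$ relative to its null law, and is within $\varrho$ of that law in $L_1$.

**Expansion.** Put $\lambda=\kappa/4$. Within a set $J$ of examples, call a table entry *private* if exactly one example reads it. We claim that, with probability $1-o(1)$, every $J$ of size at most $\Delta$ has at least $\lambda|J|$ examples with a private entry.

Suppose a set of size $t$ fails. In each of the $2k$ tables it has fewer than $\lambda t$ private entries, and so reads at most $(1+\lambda)t/2$ distinct entries. At least $(1-\lambda)t/2$ of its draws from that table repeat an earlier draw. For a table of size $N_\mu$, this has probability at most $2^t(t/N_\mu)^{(1-\lambda)t/2}$.

The indices for different tables are independent. A union bound over $J$ gives failure probability at most
$$\sum_{t\ge1}\Big(m\,4^k(\Delta^k/D)^{1-\lambda}\Big)^t\le\sum_{t\ge1}\big(4^kD^{-\kappa/4}\big)^t=o(1).$$
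Fix $I$ with the claimed property.

**Small sets of examples.** Let $P_{j,\omega}$ be the law of example $j$ given the tables, and let $Q_j$ be its null law. Every nonempty $J$ with $|J|\le\Delta$ has an example with a private entry. Integrate that entry, apply $(\ast)$, and induct on the remaining examples. This shows that the marginal of $\mathbb P$ on $J$ has a density $p_J\le2^{|J|}$ relative to $\mathbb Q$.

Define
$$\Lambda_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}p_{J'}.$$
Then $\|\Lambda_J\|_\infty\le3^{|J|}$. Moreover, $\Lambda_J$ is the density of the signed measure $\mathbb E_\omega\bigotimes_{j\in J}(P_{j,\omega}-Q_j)$.

Choose one private entry from each of at least $\lambda|J|$ examples, and integrate these entries first. Each occurs in only one factor. By $(\ast)$, those factors then have total variation norm at most $\varrho$, while the others have norm at most $2$. Hence $\|\Lambda_J\|_1\le(2\varrho^\lambda)^{|J|}$. Since $\|\Lambda_J\|_2^2\le\|\Lambda_J\|_1\|\Lambda_J\|_\infty$ and $\varrho^\lambda=O(D^{-5/2})$,
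$$\sum_{1\le|J|\le\Delta}\|\Lambda_J\|_2^2\le\sum_{t\ge1}(6m\varrho^\lambda)^t=O(1/D).\tag{6}$$

**Low-degree statistics.** Apply the orthogonal Efron–Stein decomposition under $\mathbb Q$ to each summand of a degree-$\Delta$ statistic $G$. This gives $G=\sum_{|J|\le\Delta}G_J$. The identity also holds $\mathbb P$-almost surely, because all marginals on at most $\Delta$ examples have densities.

For nonempty $J$, the component $G_J$ is orthogonal to every function of a proper subset of $J$. Thus $\mathbb E_{\mathbb P}G_J=\langle G_J,p_J\rangle=\langle G_J,\Lambda_J\rangle$. The Cauchy–Schwarz inequality and (6) give
$$|\mathbb E_{\mathbb P}G-\mathbb E_{\mathbb Q}G|\le O(D^{-1/2})\sqrt{\mathrm{Var}_{\mathbb Q}G}.\qquad\square$$

We now apply Lemma 4 with $\kappa/2$ in place of $\kappa$. In each simulation, the encoded input and the trace are fixed functions of one labelled instance. We use the same functions under $\mathbb Q$, so the encoding does not increase the degree of any statistic.

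**Part 1.** Take $k=L+1$ and $N_1=\lfloor d/10\rfloor$, and let $N$ be the largest power of two not exceeding $n/(4L+16)$. For large $n$, the network of Lemma 2 fits within input dimension $d$ and width $n$. Divide its readout by $\beta$, so that it outputs $y$ exactly. Here $D=\Theta(dn^L)$. For large $n$, we have $(dn^L)^{1-\kappa}\le D^{1-\kappa/2}$ and $D^{\kappa/(4k)}\ge n^{\kappa/5}$.

**Part 2.** Fix an even $k>2/\kappa$, let all tables have size $N=2^b\to\infty$, and apply Lemma 3(b) with $|F|=\beta$. Then $L=\frac k2(b+1)+4$, so $D=N^k=\Theta(4^L)$. For large $L$, we have $d,T=O(N)\le2^{\kappa L}$ and $4^{(1-\kappa)L}\le D^{1-\kappa/2}$. The degree is $D^{\kappa/(4k)}=2^{\Omega(L)}$. □
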